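# The dimension-free rate of proximal Newton-type methods with bounded Hessian approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a problem in composite form,

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x),$$

where $g$ is convex with an $L$-Lipschitz gradient, $h$ is closed and convex, and a minimizer $x^\star$ exists. We study proximal Newton-type methods with exact subproblem solutions, a backtracking line search, and arbitrary Hessian approximations $mI\preceq H_k\preceq MI$, where $0<m<M$. We prove that the worst case of $(f(x_k)-f^\star)/\|x_0-x^\star\|^2$, over all such problems and matrices in all dimensions, has exact order $k^{-\gamma}$ for an explicit $\gamma<1$. If $L\le 2m$, then $\gamma=2\sqrt{mM}/(m+M)$. If $L>2m$, the exponent is smaller and depends on the sufficient descent parameter of the line search. The worst-case order is attained by a quadratic plus an $\ell_1$ penalty, in dimension polynomial in $k$.

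## 1 Introduction

Lee, Sun and Saunders [10] study a family of methods for the convex problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x).\tag{1}$$

Each iteration minimizes $h$ plus a quadratic model of $g$ with Hessian $H_k$. It then backtracks until a fraction $\alpha$ of the predicted decrease is achieved. Their global convergence theorem asks for no relation between successive matrices $H_k$, and it gives no rate.

With a fixed matrix, the error after $k$ iterations is $O(\|x_0-x^\star\|^2/k)$ in every dimension. We ask what remains of this guarantee when $H_k$ may change freely within bounds $mI\preceq H_k\preceq MI$, where $0<m<M$.

One might expect to lose a factor depending on $M/m$. The loss is in fact in the exponent. Let $L$ be a Lipschitz constant of $\nabla g$, and define

$$\mu:=\sqrt{mM},\qquad c:=\min\{\mu,\max\{m,L/2\}\},\qquad \chi:=\frac{(c-m)(M-c)}{c},$$

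$$\gamma:=\frac{2\sqrt{mM}}{m+M+\frac{1-\alpha}{\alpha}\,\chi}\in(0,1).\tag{2}$$

When a minimizer exists and the subproblems are solved exactly, we prove that

$$f(x_k)-f^\star\le C\,\frac{\|x_0-x^\star\|^2}{k^{\gamma}},\qquad \|x_k-x^\star\|^2\le C\,k^{1-\gamma}\,\|x_0-x^\star\|^2,$$

with $C$ independent of the dimension (Theorem 3.3). For all parameter values and every $k$, both bounds are attained up to a constant factor in dimension $O(k^4)$ (Theorem 3.5). There are three regimes.

| Curvature of $g$ | Exponent $\gamma$ |
|---|---|
| $L\le 2m$ | $\dfrac{2\sqrt{mM}}{m+M}$ |
| $2m<L<2\sqrt{mM}$ | formula (2) with $c=L/2$ |
| $L\ge 2\sqrt{mM}$ | $\dfrac{2\alpha\sqrt{mM}}{(\sqrt M-\sqrt m)^2+2\alpha\sqrt{mM}}$ |

For example, let $M=4m$. If $L\le2m$, the exponent is $4/5$. If $L=M$, it is $4\alpha/(1+4\alpha)$, which is about $0.0004$ for the value $\alpha=10^{-4}$ used in [10].

### 1.1 First-order methods

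The dimension-free $O(1/k)$ rate of the proximal gradient method is classical [2]. In that method the distance to a minimizer never increases, and this is the property that a changing metric destroys.

When $h=0$, a changing metric acts as a relative error in the gradient. De Klerk, Glineur and Taylor [5] give worst-case linear rates under such errors for strongly convex functions. Vernimmen and Glineur [15] treat convex functions and bound the gradient norm by the initial objective gap. For a different method in general norms, Richtárik and Qian [12] prove an $O(k^{-1/3})$ rate without a distance bound and ask whether the gap to $O(1/k)$ is real. Our results do not settle their question, but they establish such a gap for variable metrics.

A related phenomenon occurs in greedy approximation. DeVore and Temlyakov [6] balance the decay of one norm against the growth of another, and Klusowski and Siegel [8] determine the resulting exponent for matching pursuit. Our analysis balances the objective against the distance to a minimizer in the same spirit. Our smooth example is assembled from a quadratic and Huber functions, the familiar worst cases for gradient descent [7].

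### 1.2 Newton-type methods

The global $O(1/k)$ bounds known to us fall into two classes.

The first class restricts the problem. Scheinberg and Tang [14] and Lee and Wright [9] allow arbitrary bounded matrices, but their bounds involve the size of the initial level set, for example

$$R_0:=\sup\{\operatorname{dist}(x,\arg\min f)\mid f(x)\le f(x_0)\}.$$

This radius may be infinite, and it is not controlled by $\|x_0-x^\star\|$.

The second class restricts the matrices. Following Combettes and Vũ [4], Bonettini et al. [3] and Salzo [13] impose summability conditions such as $H_{k+1}\preceq(1+\eta_k)H_k$ with $\sum_k\eta_k<\infty$.

Our upper bound needs neither restriction. Our lower bound shows that once both are dropped, the rate $O(\|x_0-x^\star\|^2/k)$ with a dimension-free constant fails for every $M>m$.

## 2 Proximal Newton-type methods

Throughout, $g:\mathbb R^n\to\mathbb R$ is convex and $\nabla g$ is Lipschitz continuous with constant $L>0$. The function $h$ is closed, proper and convex, and $x^\star$ is any minimizer of $f$, with value $f^\star$. We fix $0<m<M$ and $\alpha,\beta\in(0,1)$. The word *constant* and the notation $O(\cdot)$ refer to quantities that depend only on $m,M,L,\alpha,\beta$.

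We use the standard inequality [11, Theorem 2.1.5]

$$g(y)\ge g(x)+\nabla g(x)^T(y-x)+\frac1{2L}\|\nabla g(y)-\nabla g(x)\|^2.\tag{3}$$

Dividing $f,H_k,m,M,L$ by $\mu$ changes neither the iterates nor $\gamma$. **In the lemmas and proofs of Sections 2 and 3 we therefore assume $mM=1$.** Then $m\le c\le1$ and $\chi=m+M-c-1/c$. We also set

$$K:=\frac{2(1-\gamma)}{\gamma}=(m+M-2)+\frac{1-\alpha}{\alpha}\chi=\frac\chi\alpha+\frac{(1-c)^2}{c},\qquad A:=\frac{1-c^2}{c}.\tag{4}$$

### 2.1 The iteration

---

**Algorithm 1** The proximal Newton-type method of [10], with bounded matrices

**Require:** $x_0\in\operatorname{dom}f$. For $k=0,1,\dots$:

1. Choose any symmetric $H_k$ with $mI\preceq H_k\preceq MI$.
2. $d_k\leftarrow\operatorname{prox}_h^{H_k}\big(x_k-H_k^{-1}\nabla g(x_k)\big)-x_k$.
3. $\delta_k\leftarrow h(x_k)-h(x_k+d_k)-\nabla g(x_k)^Td_k$.
4. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+td_k)\le f(x_k)-\alpha t\delta_k$.
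5. $x_{k+1}\leftarrow x_k+t_kd_k$.

---

Here $\operatorname{prox}_h^H(x)$ is the minimizer of $h(y)+\frac12(y-x)^TH(y-x)$. Within one iteration we omit the index, mark the next iteration by a superscript $+$, and write

$$v:=-Hd,\qquad E:=-v^Td,\qquad D:=f(x)-f(x^+).$$

The direction $d$ is characterized by

$$v-\nabla g(x)\in\partial h(x+d).\tag{5}$$

The next two lemmas collect standard facts. Parts (i) and (iii) of the first are essentially Lemmas 2.2 and 2.3 of [10].

**Lemma 2.1** (Search direction properties). *Every iteration satisfies:*

*(i) $E\le\delta$, $\ \|d\|^2\le\delta/m$, and $\|v\|^2\le M\delta$;*

*(ii) $f(y)\ge f(x)-\delta+v^T(y-x)$ for all $y$;*

*(iii) $t\ge t_{\min}:=\min\{1,\,2\beta m(1-\alpha)/L\}$.*

*Proof.* Convexity of $g$ and (5) give $f(y)\ge f(x)-\delta+E+v^T(y-x)$. This implies (ii), and $y=x$ gives $E\le\delta$. The rest of (i) follows from $E=d^THd$. For $s\in(0,1]$, smoothness of $g$ and convexity of $h$ give

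$$f(x+sd)\le f(x)-s\delta+\tfrac L2s^2\|d\|^2.\tag{6}$$

By (i), every such $s\le 2m(1-\alpha)/L$ passes the test in step 4. This proves (iii). ∎

**Lemma 2.2** (Attainable directions). *For vectors $v$ and $d$, there is a symmetric $H$ with $mI\preceq H\preceq MI$ and $Hd=-v$ if and only if*

$$\|v+d\|^2\le(m+M-2)(-v^Td).\tag{7}$$

*Proof.* Since $mM=1$, (7) is equivalent to $\|v+\frac{M+m}2d\|\le\frac{M-m}2\|d\|$. This is necessary because $\|H-\frac{M+m}2I\|\le\frac{M-m}2$. Conversely, if it holds, some multiple $B$ of a symmetric orthogonal matrix has $\|B\|\le\frac{M-m}2$ and maps $d$ to $-v-\frac{M+m}2d$. Take $H=\frac{M+m}2I+B$. ∎

### 2.2 The effect of curvature

The actual decrease can fall short of the prediction because $g$ is curved. The next lemma bounds the shortfall by the deviation of $d$ from an arbitrary reference vector $b$, plus a term that telescopes when $b$ is fixed.

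**Lemma 2.3** (Shortfall). *Suppose $L\le2c$, and let $y:=\nabla g(x^+)-\nabla g(x)$. Then for every vector $b$,*

$$tE\le D+y^Tb+ct\|d-b\|^2.$$

*Proof.* Inequality (3) holds with $2c$ in place of $L$. Applying it at the base point $x^+$ and using convexity of $h$ gives

$$t\delta-D\le t\,y^Td-\frac{\|y\|^2}{4c}.$$

Adding (3) at the two base points $x$ and $x^+$ gives $t\,y^Td-\|y\|^2/(2c)\ge0$. We add $(1-t)/t$ times this nonnegative quantity to the right side and obtain

$$t\delta-D\le y^Td-\frac{2-t}{4ct}\|y\|^2\le y^Tb+y^T(d-b)-\frac{\|y\|^2}{4ct}\le y^Tb+ct\|d-b\|^2.$$

Finally, $E\le\delta$. ∎

**Lemma 2.4** (One-step inequality). *For all values of $L$ and all vectors $a$ and $u$,*

$$
\begin{aligned}
&t\Big\{2a^Td-\|a\|^2+2c\,a^Tv+2(1-c)\big[a^Tu+u^T(v-u)-u^Td\big]\Big\}\\
&\qquad\le\big(K+2(1-c)\big)D+A\big(\nabla g(x^+)-\nabla g(x)\big)^T(a-u).
\end{aligned}\tag{8}
$$

*Proof.* Since $m+M=\chi+c+1/c$, inequality (7) can be written as

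$$\|v+cd\|^2+(1-c^2)\|d\|^2\le\chi E+AE.$$

Multiply by $t$. The line search gives $\chi tE\le\chi D/\alpha$. If $c=1$, then $A=0$. If $c<1$, then $L\le2c$ and Lemma 2.3 bounds $AtE$. In both cases, with $b:=a-u$ and $y:=\nabla g(x^+)-\nabla g(x)$,

$$t\big\{\|v+cd\|^2+(1-c^2)(2b^Td-\|b\|^2)\big\}\le(\chi/\alpha+A)D+A\,y^Tb.$$

By (4), $\chi/\alpha+A=K+2(1-c)$. Now let $r:=ca+(1-c)u$ and use $\|v+cd\|^2\ge2r^T(v+cd)-\|r\|^2$. The identities

$$cr+(1-c^2)b=a-(1-c)u,$$

$$\|r\|^2+(1-c^2)\|b\|^2=\|a\|^2+2(1-c)\big(\|u\|^2-a^Tu\big)$$

turn the resulting lower bound into the left side of (8). ∎

## 3 Convergence analysis

### 3.1 Global convergence rate

We translate the problem so that $x^\star=0$ and $f^\star=0$. We measure time by the accumulated step length: $\tau_1:=T$ and $\tau_{k+1}:=\tau_k+t_k$, where $T\ge1$ is a constant chosen below.

The classical potential for the proximal gradient method combines $\tau f(x)$ with $\|x\|^2$. We use such a combination, divided by $\tau$, with two corrections that vanish when $L\ge2\sqrt{mM}$. The corrections involve the Moreau envelope [1]

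$$f_\lambda(x):=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}=\max_u\Big\{u^Tx-f^*(u)-\frac\lambda2\|u\|^2\Big\},\tag{9}$$

where $f^*$ is the convex conjugate. The envelope is convex. The maximizer in (9) is $u=\nabla f_\lambda(x)$, the minimizer is $x-\lambda u$, and $u\in\partial f(x-\lambda u)$.

At each iterate with $k\ge1$, define

$$\lambda:=\tau^{3/4},\qquad u:=\nabla f_\lambda(x),\qquad e:=f(x)-f_\lambda(x),$$

$$a:=\frac{1-\gamma}{\tau}x,\qquad b:=a-u,\qquad p:=\nabla g(x)-\nabla g(0).$$

Our potential is

$$V:=Kf(x)+\Phi+2(1-c)e-A\,p^Tb,\qquad \Phi:=\frac{1-\gamma}{\tau}\|x\|^2.$$

We need two lemmas: (i) estimates for the envelope, and (ii) the decay of $V$. The implied constants in both are independent of $T$.

**Lemma 3.1** (Envelope estimates). *At every iteration with $k\ge1$:*

*(i) $u^T(v-u)\ge-\delta/\lambda$ and $\|u\|^2=O(\delta)$;*

*(ii) $0\le e\le f(x)$, $\ e=O(\lambda\delta)$, and $u^Tx\ge f(x)-e$;*

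*(iii) $\|u\|^2\le2f(x)/\lambda$ and $\|p\|^2\le2Lf(x)$;*

*(iv) $-t\,u^Td\ge D+e^+-e-O(t\tau^{-1/4}\delta)$;*

*(v) $\|u^+-u\|=O(t\tau^{-3/4}\sqrt\delta)$.*

*Proof.* (i) Since $u\in\partial f(x-\lambda u)$, we have $f(x)\ge f(x-\lambda u)+\lambda\|u\|^2$. Adding Lemma 2.1(ii) at $y=x-\lambda u$ gives the first claim. That claim implies $\|u\|^2\le\|v\|^2+2\delta/\lambda=O(\delta)$.

(ii) We have $0\le f_\lambda\le f$. Inserting Lemma 2.1(ii) into the minimum in (9) gives $e\le\delta+\lambda\|v\|^2/2$. The last claim follows from convexity of $f_\lambda$ and $f_\lambda(0)=0$.

(iii) The first bound follows from $f(x)\ge f_\lambda(x)\ge\lambda\|u\|^2/2$. For the second, add (3) at the base point $0$ to the optimality condition $h(x)\ge h(0)-\nabla g(0)^Tx$.

(iv) Use $u$ as a trial point in the maximum that defines $f_{\lambda^+}(x^+)$:

$$f_{\lambda^+}(x^+)\ge f_\lambda(x)+t\,u^Td-\tfrac12(\lambda^+-\lambda)\|u\|^2.$$

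Now apply (i), together with $0\le\lambda^+-\lambda\le t\tau^{-1/4}$ and $f_\lambda(x)-f_{\lambda^+}(x^+)=D+e^+-e$.

(v) Monotonicity of $\partial f$ gives $(u^+-u)^T(x^+-\lambda^+u^+-x+\lambda u)\ge0$. Hence

$$\lambda^+\|u^+-u\|\le t\|d\|+(\lambda^+-\lambda)\|u\|=O(t\sqrt\delta).\qquad∎$$

**Lemma 3.2** (Decay of the potential). *Let $U:=f(x)+\|x\|^2/\tau$. There is a constant $C_0$ such that*

$$V^+\le\Big(1-\frac{\gamma t}{\tau}\Big)V+C_0\,t\tau^{-1/4}\Big(\delta+\frac U\tau\Big).\tag{10}$$

*If $T$ is a sufficiently large constant, then also $U/C_1\le V\le C_1U$ for a constant $C_1$.*

*Proof.* Write $S:=\delta+U/\tau$ and $\omega:=t\tau^{-1/4}S$. By Lemmas 2.1 and 3.1, the vectors $d$, $x/\tau$, $a$, $u$ and $b$ have norm $O(\sqrt S)$. Since $f(x^+)\le f(x)$, both $p$ and $p^+$ have norm $O(\sqrt{\tau S})$. We estimate the terms of (8) in turn.

Expanding $\|x+td\|^2/(\tau+t)$ gives $\Phi^+-\Phi=2t\,a^Td-\frac t\tau\Phi+O(tS/\tau)$. Also $t\|a\|^2=(1-\gamma)\frac t\tau\Phi$. Therefore

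$$t\big(2a^Td-\|a\|^2\big)=\Phi^+-\Phi+\frac{\gamma t}{\tau}\Phi+O(\omega).$$

Lemma 2.1(ii) at $y=0$ gives $v^Tx\ge f(x)-\delta$. With Lemma 3.1(ii) and $2(1-\gamma)=\gamma K$, this yields

$$t\big(2c\,a^Tv+2(1-c)a^Tu\big)\ge\frac{\gamma t}{\tau}K\big(f(x)-\delta-e\big)\ge\frac{\gamma t}{\tau}Kf(x)-O(\omega).$$

Parts (i) and (iv) of Lemma 3.1 give

$$t\big(u^T(v-u)-u^Td\big)\ge D+e^+-e-O(\omega).$$

Finally, $\|a^+-a\|=O(t\sqrt S/\tau)$, so Lemma 3.1(v) gives $\|b^+-b\|=O(t\tau^{-3/4}\sqrt S)$. Hence

$$(p^+-p)^Tb=(p^+)^Tb^+-p^Tb+O(\omega).$$

Substitute these four estimates into (8). The terms $2(1-c)D$ cancel, leaving

$$V^+-V+\frac{\gamma t}{\tau}\big(Kf(x)+\Phi\big)\le O(\omega).$$

Both $\frac t\tau e$ and $\frac t\tau|p^Tb|$ are $O(\omega)$, so $Kf(x)+\Phi$ may be replaced by $V$. This proves (10).

For the last claim, Lemma 3.1(iii) gives

$$|p^Tb|\le\sqrt{2Lf(x)}\,\Big(\frac{\|x\|}{\tau}+\sqrt{2f(x)/\lambda}\Big)=O(\tau^{-3/8}U).$$

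The claim follows because $K>0$, $\gamma<1$, $0\le e\le f(x)$ and $\tau\ge T$. ∎

**Theorem 3.3** (Upper bound). *Under the assumptions of Section 2, there is $C=C(m,M,L,\alpha,\beta)$ such that every run of Algorithm 1, in every dimension, satisfies*

$$f(x_k)-f^\star\le C\|x_0-x^\star\|^2k^{-\gamma},\qquad \|x_k-x^\star\|^2\le C\|x_0-x^\star\|^2k^{1-\gamma}$$

*for all $k\ge1$.*

*Proof.* Fix $T$ as in Lemma 3.2, and let $W:=V+(C_0/\alpha)\tau^{-1/4}f(x)$. Since $t\delta\le D/\alpha$, the decrease of the added term absorbs the term containing $\delta$ in (10). As $U$, $V$ and $W$ are comparable, there is a constant $C_2$ with

$$W^+\le\big(1-\gamma t/\tau+C_2t\tau^{-5/4}\big)W.$$

We have $\sum_{1\le j<k}t_j/\tau_j\ge\log(\tau_k/T)$. Since $\tau_{j+1}\le2\tau_j$, we also have $\sum_jt_j\tau_j^{-5/4}\le2^{5/4}\int_1^\infty s^{-5/4}\,ds$. Hence $U_k=O(U_1\tau_k^{-\gamma})$. Because $t_{\min}k\le\tau_k\le Tk$, it remains to show that $U_1=O(\|x_0\|^2)$.

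Consider iteration $0$ and put $z:=x_0+d$. Monotonicity of $\partial h$ between $z$ and $0$ gives

$$\big(H(x_0-z)-\nabla g(x_0)+\nabla g(0)\big)^Tz\ge0,$$

so $m\|z\|\le(M+L)\|x_0\|$. Thus $d$, $v$ and $x_1$ have norm $O(\|x_0\|)$. Lemma 2.1(ii) then gives $f(x_0)-\delta\le v^Tx_0=O(\|x_0\|^2)$.

If the unit step is accepted, (6) gives $f(x_1)=O(\|x_0\|^2)$. If it is rejected, (6) gives $(1-\alpha)\delta<\frac L2\|d\|^2$, so $f(x_1)\le f(x_0)=O(\|x_0\|^2)$. ∎

### 3.2 Sharpness of the rate

We use two objectives in the variable $x=(\xi,w)$, where $\xi$ is a scalar:

- **(a)** $g(x)=c\,\xi^2$ and $h(x)=\mu\|w\|_1$.
- **(b)** $g(x)=c\,\xi^2+\sum_i\psi(w_i)$ and $h=0$. Here $\psi$ is the Huber function with $\psi(0)=0$ whose derivative at $r$ is $Lr$ clipped to $[-\mu,\mu]$.

If $L\le2m$, we omit the coordinate $\xi$ and the term $c\,\xi^2$. Otherwise $2c\le L$. In all cases $\nabla g$ is $L$-Lipschitz, the unique minimizer is $0$, and $f^\star=0$. We write $\ell(w)$ for the part of $f$ that depends on $w$, and again take $\mu=1$.

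The construction works as follows. At time $k$, the metric inflates $w$ by a factor of about $1+(1-\gamma)/k$, and the penalty subtracts about one from each nonzero entry. The entries have a heavy-tailed distribution, so the $\ell_1$ norm falls while the Euclidean norm grows. The coordinate $\xi$ changes sign at each step. It barely reduces $f$, but it contributes to the right side of (7) and so permits more inflation.

For $s>0$, define

$$\phi(s):=\frac{\max\{s^\gamma-1,0\}}{\gamma},\qquad z(s):=(1-\gamma)\phi(s).$$

For $\eta\ge0$, define

$$P(\eta):=\int_1^\infty z(s)^2s^{-2-\gamma-\eta}\,ds,\qquad Q(\eta):=\int_1^\infty(1-z(s))\,s^{-2-\gamma-\eta}\,ds.$$

Both integrals converge because $\gamma<1$. For $s\ge1$, direct expansion gives

$$K(1-z(s))-z(s)^2=\frac{1-\gamma}{\gamma^2}\big[(1+\gamma)-(1-\gamma)s^{2\gamma}\big].$$

Therefore

$$KQ(\eta)-P(\eta)=\frac{1-\gamma}{\gamma^2}\Big[\frac{1+\gamma}{1+\gamma+\eta}-\frac{1-\gamma}{1-\gamma+\eta}\Big].$$

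Thus $KQ(0)=P(0)>0$ and $KQ(\frac12)>P(\frac12)>0$. Fix $q$ with $P(\frac12)/K<q<Q(\frac12)$, and put

$$\sigma_k:=Q(0)\,k^{-1-\gamma}+q\,k^{-3/2-\gamma}.$$

We index a run of $N$ steps by $k=k_0,\dots,k_1$, where $k_0$ is a large constant and $k_1:=k_0+N$. Fix an integer $s_0\ge3$ with $z(s_0)\ge1$, and let $J:=s_0k_1$. Divide the coordinates of $w$ into groups $j=1,\dots,J$ of sizes

$$n_j:=\big\lceil J^4\big(j^{-2-\gamma}+j^{-5/2-\gamma}\big)\big\rceil.$$

The total dimension is $O(N^4)$, and

$$\pi_j:=n_j/J^4=j^{-2-\gamma}+j^{-5/2-\gamma}+O(j^{-3-\gamma}).\tag{11}$$

Let $w_k$ be the vector whose entries in group $j$ all equal $X_k(j):=k\,\phi(j/k)$.

For the step from $k$ to $k+1$, set $d^w:=w_{k+1}-w_k$. In case (a), let $v^w$ have entries $1$ in the groups $j>k$ and $0$ in the others. This is a subgradient of $\ell$ at $w_{k+1}$. In case (b), let $v^w:=\nabla\ell(w_k)$. Define

$$E^w:=-\frac{(v^w)^Td^w}{J^4},\qquad R^w:=\frac{\|v^w+d^w\|^2}{J^4},\qquad D^w:=\frac{\ell(w_k)-\ell(w_{k+1})}{J^4}.$$

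**Lemma 3.4** (The penalized coordinates). *There is a constant $\theta>0$ such that, if $k_0$ is sufficiently large, then in both cases, for all $N$ and all $k_0\le k<k_1$,*

$$E^w\ge\sigma_k+\theta k^{-3/2-\gamma},\qquad R^w\le K\sigma_k-\theta k^{-3/2-\gamma},\qquad D^w=E^w+O(k^{-2-\gamma}).$$

*In case (a), $D^w=E^w$. The constants do not depend on $k_0$.*

*Proof.* Groups with $j\le k$ contribute nothing. For $j\ge k+1$, the function $s\mapsto s\,\phi(j/s)$ has derivative $z(j/s)-1$ on $(k,k+1)$. The entries of $d^w$ in group $j$ therefore equal

$$d(j)=z(j/k)-1+O\big(k^{-1}(j/k)^\gamma\big).\tag{12}$$

In case (a),

$$D^w=E^w=-\sum_{k<j\le J}\pi_j\,d(j),\qquad R^w=\sum_{k<j\le J}\pi_j\,(1+d(j))^2.$$

Dropping the error terms in (11) and (12) changes each sum by at most a constant times

$$\sum_{j>k}j^{-2-\gamma}\,k^{-1}(j/k)^{2\gamma}=O(k^{-2-\gamma}).$$

Next extend both sums to all $j>k$. This can only increase the sum for $R^w$. It can only decrease the sum for $E^w$, since $z(j/k)\ge1$ for $j>J$.

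The summands are now linear combinations of powers $j^{-s}$ with $s>1$, and $\sum_{j>k}j^{-s}=k^{1-s}/(s-1)+O(k^{-s})$. Hence

$$
\begin{aligned}
E^w&\ge Q(0)k^{-1-\gamma}+Q(\tfrac12)k^{-3/2-\gamma}-O(k^{-2-\gamma}),\\
R^w&\le P(0)k^{-1-\gamma}+P(\tfrac12)k^{-3/2-\gamma}+O(k^{-2-\gamma}).
\end{aligned}\tag{13}
$$

The claims follow from $P(0)=KQ(0)$ and the choice of $q$.

In case (b), a group makes the same contributions as in case (a) whenever $X_k(j)$ and $X_{k+1}(j)$ are both at least $1/L$. Since $\phi'\ge\frac12$ on $(1,2]$, we have $X_k(j)\ge\frac12\min\{j-k,k\}$. For $k\ge2/L$, the only exceptional groups therefore have $k<j<k+1+2/L$. There are $O(1)$ of them, each has weight $O(k^{-2-\gamma})$, and their entries in $v^w$ and $d^w$ are $O(1)$. Thus $E^w$, $R^w$ and $D^w$ differ from their values in case (a) by $O(k^{-2-\gamma})$, and (13) still holds. ∎

**Theorem 3.5** (Lower bound). *Let $0<m<M$, $L>0$ and $\alpha,\beta\in(0,1)$. There is a constant $C'>0$ with the following property. For every $N\ge1$ and for each of the objectives (a) and (b), in a suitable dimension $n=O(N^4)$, there is a run of Algorithm 1 with $x_0\ne x^\star$ and*

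$$f(x_N)-f^\star\ge C'\|x_0-x^\star\|^2N^{-\gamma},\qquad \|x_N-x^\star\|^2\ge C'\|x_0-x^\star\|^2N^{1-\gamma}.$$

*In these $N$ iterations, the unit step passes the sufficient descent test with strict inequality.*

*Proof.* We keep the indices $k_0,\dots,k_1$. If $L>2m$, set $x_k:=(\xi_k,w_k)$, where

$$\xi_k:=(-1)^kJ^2\zeta_k,\qquad \zeta_k:=\Big(\frac{1-\alpha}{4c\alpha}\,\sigma_k\Big)^{1/2}.$$

Let $d:=x_{k+1}-x_k$ and $v:=(2c\xi_k,v^w)$. The coordinate $\xi$ contributes to $-v^Td/J^4$ and $\|v+d\|^2/J^4$ the amounts

$$E^\xi=2c\,\zeta_k(\zeta_k+\zeta_{k+1}),\qquad R^\xi=(2c\,\zeta_k-\zeta_k-\zeta_{k+1})^2.$$

The sequence $\zeta_k$ decreases, and $\zeta_{k+1}/\zeta_k=1-O(1/k)$. Since $(m+M-2)-(1-c)^2/c=\chi$, we obtain

$$E^\xi\le\frac{1-\alpha}{\alpha}\sigma_k,\qquad R^\xi-(m+M-2)E^\xi=-\frac{1-\alpha}{\alpha}\chi\,\sigma_k+O(k^{-2-\gamma}).\tag{14}$$

If $L\le2m$, set $x_k:=w_k$, $d:=d^w$ and $v:=v^w$. Then $\chi=0$, and (14) holds with $E^\xi=R^\xi=0$.

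*The direction is attainable.* By Lemma 3.4 and (4),

$$R^w-(m+M-2)E^w\le\frac{1-\alpha}{\alpha}\chi\,\sigma_k-\theta k^{-3/2-\gamma}.$$

Adding the second relation in (14) shows that (7) holds when $k_0$ is large. Lemma 2.2 supplies an admissible $H_k$ with $H_kd=-v$. By construction, $v-\nabla g(x_k)\in\partial h(x_{k+1})$. So $d$ is the search direction, by (5).

*The unit step is accepted.* In both cases $\delta=J^4(E^w+E^\xi)$. The term $c\,\xi^2$, if present, decreases. By Lemma 3.4 and (14), for large $k_0$,

$$\frac{f(x_k)-f(x_{k+1})-\alpha\delta}{J^4}\ge D^w-\alpha E^w-(1-\alpha)\sigma_k\ge(1-\alpha)\theta k^{-3/2-\gamma}-O(k^{-2-\gamma})>0.$$

*The endpoints have the required size.* Now fix $k_0$. Since $\gamma<1$,

$$\|x_{k_0}\|^2/J^4=O\Big(1+\sum_jj^{-2-\gamma}j^{2\gamma}\Big)=O(1).$$

The groups $2k_1<j\le3k_1$ contain at least $J^4k_1(3k_1)^{-2-\gamma}$ coordinates. In $w_{k_1}$, each of these is at least $k_1/2\ge1/L$, and $\psi(r)\ge r/2$ for $r\ge1/L$. Hence $f(x_{k_1})/J^4$ and $\|x_{k_1}\|^2/J^4$ are at least positive constants times $k_1^{-\gamma}$ and $k_1^{1-\gamma}$, respectively. Since $N\le k_1\le(k_0+1)N$, renumbering the run from zero completes the proof. ∎

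In case (a), $R_0/\|x_0-x^\star\|$ grows at least like $N^2$. The example is therefore consistent with the $O(R_0^2/k)$ bounds of [9, 14].

**Remark 3.6.** In case (a), group $j$ can be merged into one coordinate with value $\sqrt{n_j}\,X_k(j)$ and penalty weight $\sqrt{n_j}$. All the sums above are unchanged, so dimension $O(N)$ suffices for a weighted $\ell_1$ penalty.

## 4 Two special cases

### 4.1 The regularized proximal Newton method

The matrices in Theorem 3.5 are chosen adversarially. The same rate occurs when they come from the usual rule of adding a fixed multiple of the identity to the exact Hessian.

**Corollary 4.1.** *Fix $m,L>0$, and run Algorithm 1 with $H_k=\nabla^2g(x_k)+mI$. Over all dimensions and all problems of Section 2 with $g\in C^\infty$, the worst case of $(f(x_N)-f^\star)/\|x_0-x^\star\|^2$ has exact order $N^{-\gamma}$, where $\gamma$ is given by (2) with $M=m+L$. No uniform bound on the third derivatives of $g$ is imposed.*

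*Proof.* The upper bound is Theorem 3.3. For the lower bound, take the run of Theorem 3.5 on objective (a). There $g(x)=\frac12x^TGx$, and the matrices $G$ and $B_k:=H_k-mI$ have eigenvalues in $[0,L]$.

Replace each of these matrices $B$ by $(1-2\epsilon)B+\epsilon LI$. The subproblem solutions depend continuously on the data, $h$ is continuous, and the descent tests were strict. For small $\epsilon>0$, the $N$ unit steps are therefore still accepted, and $f(x_N)$ keeps at least half its value. The new iterates $x_0,\dots,x_N$ are distinct and nonzero, and $0$ is still the minimizer.

Fix a smooth function $\rho_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $s>0$, put $\rho(r):=\rho_0(\log r/\log s)$ and $\rho(0):=1$. Then $\rho=1$ on $[0,s^2]$ and $\rho=0$ on $[s,\infty)$. Moreover, $r\rho'(r)$ and $r^2\rho''(r)$ tend to zero uniformly as $s\to0$. Define

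$$\tilde g(x):=\tfrac12x^TGx+\tfrac12\sum_{k<N}\rho(\|x-x_k\|)\,(x-x_k)^T(B_k-G)(x-x_k).$$

For small $s$, the balls of radius $s$ about $0,x_0,\dots,x_N$ are disjoint. On the ball about $x_k$ with $k<N$, the Hessian of $\tilde g$ differs from $(1-\rho)G+\rho B_k$ by a matrix that tends to zero uniformly as $s\to0$. This convex combination has eigenvalues in $[\epsilon L,(1-\epsilon)L]$. Hence $0\preceq\nabla^2\tilde g\preceq LI$ everywhere when $s$ is small.

The values and gradients at $0,x_0,\dots,x_N$ are unchanged, and $\nabla^2\tilde g(x_k)=B_k$ for $k<N$. So $0$ minimizes $\tilde g+h$, and the regularized method applied to $\tilde g+h$ reproduces the run. ∎

### 4.2 Gradient descent with relative errors

**Corollary 4.2.** *Fix $0<\epsilon<1$ and a step length $0<s<2/((1+\epsilon)L)$. Consider the iteration*

$$x_{k+1}=x_k-s\big(\nabla g(x_k)+e_k\big),\qquad \|e_k\|\le\epsilon\|\nabla g(x_k)\|.$$

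*Over all dimensions, all admissible errors, and all convex $g$ that have an $L$-Lipschitz gradient and a minimizer $x^\star$, the worst case of $(g(x_N)-g(x^\star))/\|x_0-x^\star\|^2$ has exact order*

$$N^{-\sqrt{1-\epsilon^2}}.$$

*Proof.* Put $1/m:=s(1+\epsilon)$ and $1/M:=s(1-\epsilon)$. The argument of Lemma 2.2, applied to $H^{-1}$, shows that the admissible steps are exactly the vectors $-H^{-1}\nabla g(x_k)$ with $mI\preceq H\preceq MI$. Since $L<2m$, we may choose $0<\alpha\le1-L/(2m)$, and then (6) shows that every unit step is accepted. The iteration is thus Algorithm 1 with $h=0$. Theorem 3.3 and case (b) of Theorem 3.5 apply, with $\gamma=2\sqrt{mM}/(m+M)=\sqrt{1-\epsilon^2}$. ∎

## 5 Conclusion

With exact subproblem solutions and backtracking, eigenvalue bounds alone give proximal Newton-type methods a polynomial rate on convex problems, in terms of the initial distance to a minimizer and uniformly in the dimension. The exact exponent is (2). It is less than one whenever $M>m$, because a changing metric can move the iterates away from the minimizer while the objective decreases. When $L>2m$, it also depends on the line search and tends to zero with $\alpha$.

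The lower bounds use dimensions that grow with the number of iterations. They do not describe the asymptotic behavior on a fixed finite-dimensional problem, and we have not shown that BFGS or L-BFGS updates generate such runs.
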